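# Adaptive L-Tests for High Dimensional Regression Coefficients: Non-Gaussian Designs, Exponential Dimension and Every Truncation Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Song and Ma (2026) test a block of regression coefficients with the sums $L_k$ of the $k$ largest squared scores. They show that $L_k$ is asymptotically normal and independent of the largest scores when $k$ is proportional to the dimension $p$, the design is Gaussian and geometrically mixing, and $p=o(n^2)$. We prove this joint limit for every $k\to\infty$, for non-Gaussian independent component designs, without mixing, and with $\log p$ as large as a power of $n$. The main tool is a coupling under which the centered $L_k$ follows its Gaussian counterpart, even when the two means are many standard deviations apart. For Gaussian designs we find the exact dimension range of the limit and of the chi-square centering. Under stronger growth conditions, the bootstrap Cauchy combination over the whole dyadic grid has asymptotically exact size at every fixed level.

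## 1. Introduction

Regression studies in genetics and imaging often record far more covariates than subjects. A first question is whether a large block of these covariates has any effect once a few nuisance variables are accounted for.

The best test depends on how the effect is spread. Sum-type statistics (Goeman et al., 2006; Zhong and Chen, 2011) detect many small coefficients, and max-type statistics detect a few large ones. Feng et al. (2024) proved that the two types are asymptotically independent. Zhao and Yuan (2026) gave a rank-based version for sub-Gaussian designs with $\log p=o(n^{1/5})$.

The top-$k$ sums $L_k$ lie between these two types. For testing a mean, Ma et al. (2024) proved asymptotic independence between fixed $k$ and proportional $k$. Zhao, Song and Ma (2026), henceforth ZSM, obtained the regression version in their Theorem 3 and posed non-Gaussian designs as an open problem. Yan et al. (2026) treated change points under a nonlattice independent component model. All three joint limits require geometric mixing and $p=o(n^2)$. None covers the intermediate levels $k\to\infty$, $k=o(p)$, which make up almost all of the dyadic grid used in practice. For independent variables, limits at intermediate levels are classical (Csörgő et al., 1991).

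The obstacle to a general theorem is that $L_k$ accumulates the small biases of $k$ scores, so an ordinary Gaussian approximation fails when $k$ is large. We therefore treat the mean and the fluctuation separately. Our contributions are as follows.

1. The fluctuation of $L_k$ matches that of a Gaussian vector for all $1\le k\le p-q$, where $q$ is the number of nuisance covariates. The design may be skewed or discrete, and its dimension may be exponential in a power of $n$ (Theorem 2).
2. The joint limit of ZSM holds for these designs and any finite collection of diverging levels, with no mixing condition (Theorem 4, our main result). With light-tailed errors, their centering remains valid for $k$ up to $n^2$, apart from logarithmic factors.
3. For Gaussian designs with $q=o(n\wedge p)$, the joint limit holds if and only if $\log p=o(\sqrt n)$. Within this range, the centering of ZSM for proportional $k$ is valid if and only if $p=o(n^2)$ (Theorems 1, 3 and 4).

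We also analyze the adaptive test itself. The usual guarantees for the Cauchy combination concern levels tending to zero (Liu and Xie, 2020; Yang and Xue, 2026), and calibration at a fixed level can fail (Ota, 2026). Theorem 5 shows that the statistic of ZSM, computed from a growing number of wild bootstrap $p$-values, has a standard Cauchy limit.

Section 2 states the results, and Section 3 discusses their limitations. The proofs are in the Appendix.

## 2. Test Procedures

We observe
$$Y_i=X_{ia}^\top\beta_a+X_{ib}^\top\beta_b+\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_{ia}\in\mathbb R^q$, $X_{ib}\in\mathbb R^m$ and $m=p-q$. The hypothesis is $H_0:\beta_b=0$.

Let $\mathbf P$ project onto the orthogonal complement of the columns of the nuisance design $\mathbf X_a$. We assume that $\mathbf P$ has rank $r=n-q$ and that $\hat\varepsilon=\mathbf PY\ne0$. Put $\mathbf e=\hat\varepsilon/\|\hat\varepsilon\|$, and let $\tilde X_j$ be the $j$th column of $\mathbf P\mathbf X_b$. The statistics of ZSM are
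$$Z_j=\frac{\sqrt r\,\mathbf e^\top\tilde X_j}{\|\tilde X_j\|},\qquad W_j=Z_j^2,\qquad L_k=\sum_{j=1}^kW_{(j)},$$
where $0/0=0$ and $W_{(1)}\ge\dots\ge W_{(m)}$.

All statements below are under $H_0$, and limits are taken as $\min(r,m)\to\infty$. We write $\mathcal F=\sigma(\mathbf X_a,\varepsilon)$. The letter $g$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$.

### 2.1 Fixed parameter $k$

Fix $\tau>1$ and $\rho\in(0,1)$. We use the following conditions.

- **(A1)** $X_{ib}=\mathbf BX_{ia}+\Gamma\xi_i$, where $\mathbf B$ and $\Gamma\in\mathbb R^{m\times d}$ are nonrandom and $d\ge m$. The entries $\xi_{il}$ are independent of each other and of $\mathcal F$. They have mean zero and variance one, and $E\exp(|\xi_{il}|/\tau)\le2$.
- **(A2)** $\Sigma=\Gamma\Gamma^\top=(\sigma_{ij})$ has unit diagonal, $\lambda_{\max}(\Sigma)\le\tau$, and $\max_{i\ne j}|\sigma_{ij}|\le\rho$.
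- **(A3)** $\omega\lambda^{11}\to0$ in probability, where $\omega=\max(\|\mathbf e\|_\infty,r^{-1/2})$ and $\lambda=\log(nd)$.
- **(A3′)** The $\xi_{il}$ are Gaussian and $\log m=o(\sqrt r)$.

Condition (A1) allows exponential, normal mixture and lattice components. Condition (A2) is weaker than the eigenvalue condition of ZSM. It admits matrices whose off-diagonal entries all have order $m^{-1/2}$, and these are not geometrically mixing in any ordering.

Conditions (A3) and (A3′) are alternatives, and (A3′) requires no moments of the errors. To interpret (A3), consider the following condition.

- **(A4)** $q=o(n)$. The errors are independent of each other and of $\mathbf X_a$, with mean zero, a common variance $\sigma^2>0$, and bounded $\nu$th moments for some $\nu>2$.

Under (A4), $\|\hat\varepsilon\|^2/n\to\sigma^2$ in probability. The rows of $\mathbf P$ have norm at most one, so Rosenthal's inequality bounds $E|\hat\varepsilon_i|^\nu$. Hence
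$$\omega=O_p(n^{-\alpha_0}),\qquad \alpha_0=1/2-1/\nu.\tag{1}$$
Thus (A3) holds if $\log d=o(n^{\alpha_0/11})$. For sub-exponential errors, Bernstein's inequality improves (1) to $\omega=O_p(n^{-1/2}\log n)$.

Let $b_m=2\log m-\log\log m$. Let $\zeta_j=-2\log\{\sqrt\pi(E_1+\dots+E_j)\}$, where the $E_i$ are independent standard exponential variables. The $\zeta_j$ are the points of a Poisson process with mean measure $\Pi(x,\infty)=\pi^{-1/2}e^{-x/2}$.

**Theorem 1.** *Suppose (A1), (A2), and either (A3) or (A3′) hold. Then for every fixed $k$,*
$$(W_{(1)}-b_m,\dots,W_{(k)}-b_m)\xrightarrow{d}(\zeta_1,\dots,\zeta_k).$$
*Conversely, if the $\xi_{il}$ are Gaussian and this convergence holds for every $k$, then $\log m=o(\sqrt r)$.*

### 2.2 Diverging parameter $k$

Let $G\sim N(0,\Sigma)$, and let $L_k^G$ be the sum of the $k$ largest $G_j^2$. Define $t_k\ge0$ by $\Pr(|g|>t_k)=k/m$, and put
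$$v_k=t_k^2,\qquad f_k(x)=(x^2-v_k)_+,\qquad S_k=\sum_{j=1}^mf_k(G_j),$$
$$\mu_k=kv_k+ES_k,\qquad s_k^2=\operatorname{var}S_k,\qquad \Xi(k,k')=\operatorname{corr}(S_k,S_{k'}).$$
Lemmas 1 and 2 show that $s_k^2\asymp k$ and $0\le\mu_k-EL_k^G\le C\sqrt{\log 2k}$. We center $L_k$ at
$$c_k=E(L_k\mid\mathcal F).$$

**Theorem 2.** *Suppose (A1) and (A2) hold, and put $\Delta=(\omega\lambda^{11})^{1/5}$. There are constants $\Delta_0,C>0$, depending only on $\tau$ and $\rho$, with the following property. On an enlarged probability space there is $G\sim N(0,\Sigma)$, independent of $\mathcal F$, such that on $\{\Delta\le\Delta_0\}$ and for all $1\le k\le m$,*

*(i)* $\;E\big\{|(L_k-c_k)-(L_k^G-EL_k^G)|\;\big|\;\mathcal F\big\}\le C\sqrt k\,\Delta$;

*(ii)* $\;|c_k-EL_k^G|\le C(\sqrt k\,\Delta+k\omega^2\lambda^7)$.

Relative to $s_k$, the error in (i) does not grow with $k$. A restriction on $k$ arises only from the mean in (ii).

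For Gaussian designs the mean can be computed. Let $W/r$ have the $\mathrm{Beta}(1/2,(r-1)/2)$ law. Let $\tilde v_k\ge 0$ be the upper $k/m$ quantile of $W$, and put $\tilde\mu_k=k\tilde v_k+mE(W-\tilde v_k)_+$. Write $\lambda_k=1+\log(m/k)$.

**Theorem 3.** *Suppose (A1), (A2) and (A3′) hold, and take $G_j=\mathbf e^\top\tilde X_j$. Then, uniformly in $1\le k\le m$,*
$$E|L_k-\tilde\mu_k-(S_k-ES_k)|\le C\big(\lambda_k\sqrt{k/r}+\sqrt{\log2k}\big),$$
$$\tilde\mu_k=\mu_k-\frac{m\,t_k^3\,\phi(t_k)}r+O\Big(\frac{k\lambda_k^4}{r^2}\Big).$$

### 2.3 Adaptive procedure

Combining several levels requires their joint law, which is given by our main result.

**Theorem 4.** *Suppose (A1), (A2), and either (A3) or (A3′) hold. Fix integers $k_0,s\ge1$, and let $k_1,\dots,k_s\le m$ be any sequences tending to infinity. Let $\Phi_\Xi$ be the centered normal distribution function with covariance matrix $(\Xi(k_a,k_b))_{1\le a,b\le s}$. Then for all $x\in\mathbb R^{k_0}$ and $y\in\mathbb R^s$,*
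$$\Pr\Big(\bigcap_{j=1}^{k_0}\{W_{(j)}-b_m\le x_j\}\cap\bigcap_{a=1}^s\Big\{\frac{L_{k_a}-c_{k_a}}{s_{k_a}}\le y_a\Big\}\Big)-\Pr\Big(\bigcap_{j=1}^{k_0}\{\zeta_j\le x_j\}\Big)\Phi_\Xi(y)\to0.$$
*For each $k\in\{k_1,\dots,k_s\}$, the centering can be changed as follows.*

*(i) Under (A3), $c_k$ may be replaced by $\mu_k$ if $k\omega^4\lambda^{14}\to0$ in probability.*

*(ii) Under (A3′), $c_k$ may always be replaced by $\tilde\mu_k$. If $\limsup k/m<1$, it may be replaced by $\mu_k$ if and only if $k\lambda_k^4=o(r^2)$.*

For $k=\lceil\gamma m\rceil$, the constants $\mu_\gamma$ and $m\sigma_{\gamma\gamma}$ of ZSM equal $\mu_k+O(1)$ and $s_k^2\{1+o(1)\}$. Their Theorem 3 is therefore contained in (ii). By (i), its conclusion holds unchanged for non-Gaussian designs under (A4) if the errors are sub-exponential, $d$ is polynomial in $n$, and $m=o(n^2/\log^{18}n)$.

By Lemma 1, two diverging levels $k\le k'$ are asymptotically independent if and only if $k/k'\to0$. When $k'=o(m)$, the covariance is free of $\Sigma$:
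$$s_k^2\sim8k,\qquad \Xi(k,k')=\sqrt{k/k'}\,\Big(1+\tfrac12\log\frac{k'}k\Big)+o(1).\tag{2}$$

We now turn to the test of ZSM. A bootstrap response is obtained by multiplying the residuals $\hat\varepsilon_i$ by independent random signs and adding back the null fit. Let $p_k$ be the fraction of $B$ replicates with $L_k^*\ge L_k$. With $K=\lfloor\log_2(m/20)\rfloor$, set
$$\mathcal K=\{1,10\}\cup\{\lceil2^{-i}m\rceil:1\le i\le K\},\qquad T_C=\frac1{K+2}\sum_{k\in\mathcal K}\tan\{(\tfrac12-p_k)\pi\}.$$

**Theorem 5.** *Suppose (A1), (A2) and (A4) hold, $\lambda_{\min}(\Sigma)\ge1/\tau$, and $B\ge K^7$. Assume one of the following.*

*(a) The $\xi_{il}$ are Gaussian and $\log d\le n^{\alpha_0/200}$.*

*(b) $\log d=O(\log n)$, and $m\le n^{2-4/\nu-c}$ for some $c>0$.*

*Then $T_C$ converges in distribution to the standard Cauchy law. In particular, $\Pr\{T_C>\cot(\pi\alpha)\}\to\alpha$ for every fixed $\alpha\in(0,1)$.*

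Neighboring levels of the grid remain strongly dependent: by (2), their correlation is about $0.95$. The limit holds because the correlations stay below one and decay geometrically along the grid.

## 3. Conclusion

The joint limit of the extreme scores and the top-$k$ sums requires neither Gaussian covariates, nor mixing, nor proportional $k$. The restriction $p=o(n^2)$ comes entirely from the chi-square centering.

Several questions remain. The exponents in (A3) and Theorem 5(a) are not claimed to be optimal. For non-Gaussian designs with $k$ beyond $n^2$, Theorem 4 identifies the fluctuations, but we do not give an estimator of $c_k$. Condition (A1) excludes general elliptical designs, as well as innovations that are only uncorrelated with the nuisance covariates. Finally, our results concern the null hypothesis, and we report no simulations.

## 4. Appendix

Constants $c,C>0$ depend only on $\tau$, $\rho$ and any fixed test functions. We write $\|f\|_a=(E|f(g)|^a)^{1/a}$, and scalar functions act on vectors coordinatewise.

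We condition on $\mathcal F$, so $\mathbf P=(P_{ii'})$ and $\mathbf e=(e_i)$ are fixed. Let $u_j\in\mathbb R^n$ have entries $u_{ij}=\sum_l\Gamma_{jl}\xi_{il}$. Then $\tilde X_j=\mathbf Pu_j$, and
$$Z_j=U_jA_j^{-1/2},\qquad U_j=\mathbf e^\top u_j,\qquad A_j=\|\mathbf Pu_j\|^2/r,\qquad W_j\le r.$$

We use the following published results.

- **Efron–Stein inequality** (Boucheron et al., 2013). If $T$ is a function of independent variables and $T^{(i)}$ is obtained by resampling the $i$th, then $\operatorname{var}T\le\sum_iE(T-T^{(i)})_+^2$.
- **Gaussian Poincaré and concentration inequalities** (same source). We have $\operatorname{var}H(G)\le\tau E\|\nabla H(G)\|^2$. If $H$ is $1$-Lipschitz, then $H(G)-EH(G)$ is sub-Gaussian with variance proxy $\tau$.
- **Hypercontractivity** (Janson, 1997). If $f$ has orthonormal Hermite coefficients $\hat f_a$, then $\sum_a\hat f_a^2\rho^a\le\|f\|_{1+\rho}^2$.
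- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $u$ has independent standardized entries with sub-Gaussian norm at most $b$, then $\Pr(|\|\mathbf Pu\|^2-r|>x)\le2\exp[-c\min\{x^2/(b^4r),x/b^2\}]$.
- **Zaitsev's coupling** (Zaitsev, 1987; Berthet and Mason, 2006, (1.1)). Consider a sum of independent centered vectors in $\mathbb R$ or $\mathbb R^2$, each bounded by $b$. For each $x>0$ it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Ce^{-cx/b}$.

### 4.1 Auxiliary lemmas

When $k$ is understood, write $\gamma=k/m$, $t=t_k$ and $v=v_k$. Mills' ratio gives, for bounded $h>0$,
$$1+v\asymp\lambda_k,\qquad\phi(t)\asymp(1+t)\gamma,\qquad\Pr\Big(\big||g|-t\big|\le\frac h{1+t}\Big)\le C\gamma h.\tag{3}$$

The hazard rate of $g^2$ is at least $1/2$ and tends to $1/2$. So the excess $g^2-v$, given $g^2>v$, is stochastically dominated by an exponential variable with mean two, and converges to it as $v\to\infty$. Its variance is positive, continuous in $v\ge0$ and tends to four. It is therefore bounded away from zero.

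Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<h\le1$, define $f_{k,h}$ by $f_{k,h}(0)=0$ and
$$f_{k,h}'(x)=2x\,\chi\{(1+t)(|x|-t)/h\}.$$
This function is even and smooth, vanishes on $[-t,t]$, and satisfies
$$|f_{k,h}-f_k|\le2h\,\mathbf 1(|x|>t),\qquad|f_{k,h}''|\le C\lambda_k/h,\qquad|f_{k,h}'''|\le C\lambda_k^{3/2}/h^2.\tag{4}$$

Parts (a) and (b) of the first lemma are standard consequences of the Hermite expansion. For the use of hypercontractivity in extreme value theory, see Bai and Duker (2025).

**Lemma 1.** *Assume (A2).*

*(a) $\operatorname{var}\sum_jf(G_j)\le\tau m\operatorname{var}f(G_1)$. This also holds when the $G_j$ are the columns of a matrix with independent $N(0,\Sigma)$ rows.*

*(b) For even $f,\tilde f$ and $i\ne j$,*
$$|\operatorname{cov}\{f(G_i),\tilde f(G_j)\}|\le(\sigma_{ij}/\rho)^2\|f\|_{1+\rho}\|\tilde f\|_{1+\rho}.$$

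*(c) $s_k^2\asymp k$. For $\theta=k/k'\le1$ we have $c\sqrt\theta\le\Xi(k,k')\le C\theta^c$. Moreover, (2) holds uniformly as $k'/m\to0$.*

*Proof.* The covariance in (b) is $\sum_{a\ge1}\hat f_a\hat{\tilde f}_a\sigma_{ij}^a$. Part (a) follows from $\sum_{i,j}\sigma_{ij}\le\tau m$ and $\sum_{i,j}\sigma_{ij}^2\le\tau m$. In the matrix case, $\hat f_a^2$ is replaced by the squared norm of the $a$th chaos component. For even functions only even $a\ge2$ occur, so (b) follows from Cauchy–Schwarz and hypercontractivity.

For (c), put $\gamma'=k'/m$. The off-diagonal terms of $\operatorname{cov}(S_k,S_{k'})$ are nonnegative, because $f_k(x)$ and $E\{f_{k'}(G_j)\mid G_i=x\}$ are both nondecreasing in $|x|$. By (b), their total is at most
$$Cm(\gamma\gamma')^{1/(1+\rho)}=C\sqrt{kk'}(\gamma\gamma')^c,\qquad\text{and}\quad\gamma\gamma'\le\theta.$$
If $V,V'$ are the excesses over $v_k,v_{k'}$, the diagonal terms total
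$$k\{EV^2+(v_k-v_{k'})EV-\gamma'\,EV\,EV'\}.$$
Here $v_k-v_{k'}\le2\log(1/\theta)$, and the two sides are asymptotically equivalent as $\gamma'\to0$. This gives the upper bounds and (2). Since $f_k$ and $f_{k'}-f_k$ are nondecreasing in $|x|$, the diagonal total is at least $m\operatorname{var}f_k(g)\ge k\operatorname{var}V$. This gives the lower bounds. ∎

For numbers $V_1,\dots,V_m$ and any $v$, put $\mathcal N_V(v)=\#\{j:V_j>v\}$. Considering separately the cases $\mathcal N_V(v)\ge k$ and $\mathcal N_V(v)<k$ gives the usual expected shortfall linearization:
$$0\le R_V:=kv+\sum_j(V_j-v)_+-\sum_{j\le k}V_{(j)}\le|\mathcal N_V(v)-k|\,|V_{(k)}-v|.\tag{5}$$

**Lemma 2.** *Let the $V_j\ge0$ have a common density whose hazard rate is at least $1/4$ from zero to the upper endpoint. Suppose $\operatorname{var}\mathcal N_V(x)\le\tau E\mathcal N_V(x)$ for all $x$, and let $v\ge0$ be the upper $k/m$ quantile. Then*
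$$E(V_{(k)}-v)^2\le Ck^{-1}\log2k,\qquad ER_V\le C\sqrt{\log2k}.$$

*Proof.* We have $E\mathcal N_V(v+x)\le ke^{-x/4}$ for $x>0$, and $E\mathcal N_V(v-x)\ge ke^{x/4}$ for $0<x\le v$. Chebyshev's inequality gives
$$\Pr(|V_{(k)}-v|>x)\le\frac{\tau}{2k\sinh^2(x/8)}.$$
Integration gives the first bound. The second follows from (5) and Cauchy–Schwarz. ∎

By Lemma 1(a), Lemma 2 applies to $V_j=G_j^2$. Together with (4), it gives
$$E|L_k^G-\mu_k-(S_k-ES_k)|\le C\sqrt{\log2k},\qquad\operatorname{var}\sum_j(f_{k,h}-f_k)(G_j)\le Ckh^2.\tag{6}$$

Part (a) of the next lemma is a version of the normal comparison method of Berman (1964). Part (b) follows the Stein kernel method (Chatterjee, 2009; Nourdin and Peccati, 2012). For the use of this method to prove asymptotic independence, see Pimentel (2022) and Tudor (2023).

**Lemma 3.** *Assume (A2), and let $f,\tilde f$ be smooth with bounded second derivatives.*

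*(a) If $|f'|\le\bar f$ with $\bar f$ even, then*
$$\big|Ee^{\mathrm i\sum_jf(G_j)}-(Ee^{\mathrm if(g)})^m\big|\le C\big(m^{3/2}\|\bar f\|_1^2+m\|\bar f\|_{1+\rho}^2\big).$$

*(b) Put $\psi(x)=\int_0^1Ef'(ux+\sqrt{1-u^2}\,g)\,du$. For smooth $H$ with polynomially bounded gradient,*
$$E\Big[\sum_j\{f(G_j)-Ef(g)\}H(G)\Big]=E\{\psi(G)^\top\Sigma\nabla H(G)\}.$$
*The variable $Q=\psi(G)^\top\Sigma\tilde f'(G)$ has mean $\operatorname{cov}\{\sum_jf(G_j),\sum_j\tilde f(G_j)\}$, and*
$$\operatorname{var}Q\le Cm\big(\|f''\|_\infty^2\|\tilde f'\|_2^2+\|\tilde f''\|_\infty^2\|f'\|_2^2\big).$$

*Proof.* (a) Let $G^u$ be Gaussian with covariance $(1-u)I+u\Sigma$. By Gaussian interpolation, the derivative of $Ee^{\mathrm i\sum_jf(G_j^u)}$ in $u$ has modulus at most
$$\tfrac12\sum_{i\ne j}|\sigma_{ij}|\,E\bar f(G_i^u)\bar f(G_j^u).$$
Apply Lemma 1(b), together with $\sum_{i,j}|\sigma_{ij}|\le\sqrt\tau m^{3/2}$ and $\sum_{i,j}\sigma_{ij}^2\le\tau m$.

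(b) The Hermite expansion shows that $x\psi-\psi'=f-Ef(g)$. Gaussian integration by parts then gives the identity, and $H=\sum_j\tilde f(G_j)$ gives the mean of $Q$. We have $\|\psi'\|_\infty\le\|f''\|_\infty$ and $\|\psi\|_2\le\|f'\|_2$. Also,
$$\partial_jQ=\psi'(G_j)\{\Sigma\tilde f'(G)\}_j+\tilde f''(G_j)\{\Sigma\psi(G)\}_j.$$
The variance bound follows from the Poincaré inequality. ∎

**Lemma 4.** *Under (A2), the displayed limit of Theorem 4 holds with $G_j^2$ in place of $W_j$ and $S_k-ES_k$ in place of $L_k-c_k$.*

*Proof.* Pass to a subsequence along which the correlation matrix converges to some $\Xi$ and every $\log k_a/\log m$ converges. Call $a$ *low* if the latter limit is zero, and *high* otherwise. By Lemma 1(c), $\Xi_{ab}=0$ when $a$ is low and $b$ is high.

By (6), we may replace $f_{k_a}$ with $f_{k_a,h}$, where $h=1/\log m$. Fix real numbers $\theta_a$ and a smooth compactly supported $\varphi$. Put
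$$y_{\rm lo}=\sum_{a\text{ low}}\theta_a\frac{f_{k_a,h}-Ef_{k_a,h}(g)}{s_{k_a}},$$
and define $y_{\rm hi}$ in the same way over the high indices. Let $\sigma_{\rm lo}^2$ and $\sigma_{\rm hi}^2$ be the corresponding parts of $\theta^\top\Xi\theta$. Finally, put
$$f_{\rm lo}(x)=\varphi(x^2-b_m)+y_{\rm lo}(x),\qquad\Theta(u)=E\exp\Big\{\mathrm i\sum_j(f_{\rm lo}+uy_{\rm hi})(G_j)\Big\}.$$

*Low levels.* We have $|f_{\rm lo}'|\le\bar f:=C|x|\mathbf 1(|x|>t^*)$, for some $t^*$ with $\Pr(|g|>t^*)=m^{-1+o(1)}$. The bound in Lemma 3(a) is then $m^{-1/2+o(1)}+m^{1-2/(1+\rho)+o(1)}\to0$. Hence $\Theta(0)=(Ee^{\mathrm if_{\rm lo}(g)})^m+o(1)$.

The proof of Lemma 1(c) gives $mEy_{\rm lo}(g)^2\to\sigma_{\rm lo}^2$. Also $mE|y_{\rm lo}(g)|^3\le C\sum_ak_a^{-1/2}\to0$.

The event $\varphi(g^2-b_m)\ne0$ has probability $O(1/m)$. On it, $g^2\le v_1+C\le v_{k_a}+2\log k_a+C$, so $y_{\rm lo}(g)=o(1)$ uniformly. Thus $mE(e^{\mathrm i\varphi(g^2-b_m)}-1)(e^{\mathrm iy_{\rm lo}(g)}-1)\to0$. Since $m\Pr(g^2>b_m+x)\to\Pi(x,\infty)$, we obtain
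$$\Theta(0)\to\exp\Big\{\int(e^{\mathrm i\varphi}-1)\,d\Pi-\sigma_{\rm lo}^2/2\Big\}.$$

*High levels.* For some $\delta>0$ we have $\|y_{\rm hi}''\|_\infty\le m^{-\delta}$ eventually, and $m\|y_{\rm hi}'\|_2^2\le C\log m$. Let $\psi$ correspond to $y_{\rm hi}$ in Lemma 3(b). That lemma gives $\psi(G)^\top\Sigma y_{\rm hi}'(G)\to\sigma_{\rm hi}^2$ in $L^2$.

As $\psi$ is odd, each coordinate of $\Sigma\psi(G)$ is centered. Each is also $Cm^{-\delta}$-Lipschitz in $G$. Concentration gives $E\|\Sigma\psi(G)\|_\infty^2\le Cm^{-2\delta}\log m$. By Lemma 1(a), $E\{\sum_j\bar f(G_j)\}^2\le m^{o(1)}$. Therefore $E|\psi(G)^\top\Sigma f_{\rm lo}'(G)|\to0$.

The identity in Lemma 3(b) now yields $\Theta'(u)=-u\sigma_{\rm hi}^2\Theta(u)+o(1)$, uniformly on $[0,1]$. Hence $\Theta(1)=\Theta(0)e^{-\sigma_{\rm hi}^2/2}+o(1)$.

It follows that the point process of the $G_j^2-b_m$ and the standardized sums converge jointly to an independent Poisson process and $N(0,\Xi)$ vector. A union bound shows that no points escape to $+\infty$. So the largest $k_0$ points converge jointly with the sums. ∎

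We next prepare the non-Gaussian case. Put $N=nd$, so that $\lambda=\log N$.

*Reduction to bounded entries.* For each entry $\xi$, use independent randomization to choose an event $\mathcal E$ of probability $N^{-10}$ containing $\{|\xi|>11\tau\lambda\}$. Then $b^2:=E(\xi^2\mid\mathcal E)\le C\lambda^2$. On $\mathcal E$, replace $\xi$ by a $\pm b$ variable with mean $E(\xi\mid\mathcal E)$.

This preserves independence and the first two moments. The array changes with probability at most $N^{-9}$. Since $0\le L_k\le N$, each $L_k$ changes by at most $N^{-8}$ in $L^1$. In Lemma 5 and the proof of Theorem 2 we may therefore assume
$$|\xi_{il}|\le C\lambda.$$

In those arguments $\mathbf e$ may be any unit vector in the range of $\mathbf P$. Likewise, $\omega$ may be any number at least $\max(\|\mathbf e\|_\infty,r^{-1/2})$ for which $\omega\lambda^{11}$ is sufficiently small. Put $\eta_l=\sum_ie_i\xi_{il}$, so that $U=\Gamma\eta$.

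**Lemma 5.** *There are standard normal variables $g_l$, with the pairs $(\eta_l,g_l)$ independent over $l$, such that the following holds for $G=\Gamma(g_1,\dots,g_d)^\top$. On an event $\Omega$ of probability at least $1-CN^{-10}$, for all $j$ and $l$,*
$$|\eta_l-g_l|\le C\omega\lambda^2,\qquad|g_l|+|G_j|\le C\lambda^{1/2},$$
$$|U_j-G_j|+|A_j-1|\le C\omega\lambda^{5/2},\qquad|Z_j-G_j|\le C\omega\lambda^3.$$
*For two such unit vectors whose inner product is at most $\omega$ in modulus, the two vectors $G$ can be chosen independent.*

*Proof.* Apply Zaitsev's coupling separately for each $l$, with $b=C\omega\lambda$. The first bound then fails with probability at most $CN^{-30}$. The second follows from Gaussian tails.

Truncate the centered differences $\eta_l-g_l$ at the first bound. By Cauchy–Schwarz, the truncated variables have means $O(N^{-15})$. Since $\sum_l\Gamma_{jl}^2=1$, Hoeffding's inequality bounds $U_j-G_j$.

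The entries of $u_j$ are independent with sub-Gaussian norm at most $C\lambda$, so the Hanson–Wright inequality bounds $A_j-1$. The bound on $Z_j-G_j$ follows from the others.

For two vectors, use the coupling in $\mathbb R^2$ and multiply each Gaussian pair by the inverse square root of its covariance matrix. This moves it by $O(\omega\lambda^{1/2})$, with the required probability. ∎

**Lemma 6.** *Suppose the $\xi_{il}$ are Gaussian and $r\ge10$, and put $G=U$. Let $\ell_r\phi$ be the density of $Z_j$. Then $\ell_r\le C$, and*
$$\Big|\ell_r(x)-1+\frac{x^4-6x^2+3}{4r}\Big|\le\frac{C(1+x^8)}{r^2}.\tag{7}$$
*If $v\ge0$ and $(1+v)^2\le r$, then*
$$E\{(W_j-G_j^2)^2\mathbf 1(W_j\vee G_j^2>v)\}\le C\Pr(g^2>v)\frac{(1+v)^2}r.\tag{8}$$

*Proof.* Express the $\mathbf Pu_j$ in an orthonormal basis of the range of $\mathbf P$ that starts with $\mathbf e$. They become the columns of an $r\times m$ matrix with independent $N(0,\Sigma)$ rows, whose first row is $G$. In particular, the joint law of $(G,Z)$ does not depend on $(\mathbf P,\mathbf e)$.

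Since $Z_j/\sqrt r$ is a coordinate of a uniform point on the sphere, Stirling's formula gives
$$\ell_r(x)=\{1-\tfrac3{4r}+O(r^{-2})\}\,e^{x^2/2}(1-x^2/r)_+^{(r-3)/2}.\tag{9}$$
This is bounded. Inequality (7) follows from Taylor expansion when $x^4\le r$, and from boundedness when $x^4>r$.

We have $G_j^2=W_jA_j$, where $rA_j\sim\chi_r^2$ is independent of $W_j$. So the event $\{W_j>v\}$ contributes $2r^{-1}EW_j^2\mathbf 1(W_j>v)$ to (8). This has the required order because $\ell_r\le C$.

For the event $\{G_j^2>v\}$, write $rA_j=G_j^2+V$, with $V\sim\chi_{r-1}^2$ independent of $G_j$. Then $|W_j-G_j^2|\le G_j^2(|V-r|+G_j^2)/V$. Given $G_j$, its second moment is at most $CG_j^4(r^{-1}+G_j^4r^{-2})$. This proves (8). ∎

### 4.2 Proof of Theorem 1

Under (A3), Lemma 5 gives $\max_j|W_j-G_j^2|=o_p(1)$. Under (A3′), apply (8) with $v=b_m+x$ and sum over $j$. This gives $\max_j|W_j\vee v-G_j^2\vee v|=o_p(1)$ for every fixed $x$. By Lemma 4, $G_{(j)}^2-b_m$ is tight. So in both cases
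$$W_{(j)}-G_{(j)}^2=o_p(1)\quad\text{for every fixed }j,\tag{10}$$
and the convergence follows from Lemma 4.

For the converse, the assumed convergence and Fatou's lemma give $\liminf m\Pr(W_1>b_m)\ge\pi^{-1/2}$. By (9) and $\log(1-y)\le-y-y^2/2$, we have $\ell_r(x)\le\{1+o(1)\}e^{-x^4/(8r)}$ for $x^2\ge b_m$. Hence
$$m\Pr(W_1>b_m)\le\{\pi^{-1/2}+o(1)\}e^{-b_m^2/(8r)},$$
which forces $b_m^2/r\to0$. ∎

### 4.3 Proof of Theorem 2

Take $G$ from Lemma 5, and set $h=(\omega^2\lambda^7)^{1/5}$, so that $\Delta^2=\lambda^3h$. If $\Delta_0$ is small, then on $\Omega$,
$$|W_j-G_j^2|+(1+t)(|Z_j-G_j|+|U_j-G_j|)\le Ch^{5/2}\le h.\tag{11}$$

We have $L_k\le N$, $\|U\|^2\le CN\lambda^2$ and $E\|G\|^8\le CN^4$. So events of probability $O(N^{-10})$ contribute $O(N^{-1})$ to each expectation and each Efron–Stein sum below. We omit these terms, since $\gamma\omega^2\ge N^{-1}$.

If $k\le h^{-2}$, then (11) gives $E|L_k-L_k^G|\le Ckh^{5/2}\le C\sqrt k\Delta$, which proves both parts. From now on let $k>h^{-2}$ and $f=f_{k,h}$.

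**Step 1: removing the ranking and the denominators.** We show that $T=L_k-\sum_jf(U_j)$ has variance at most $Ck\Delta^2$.

Let $S$ index $k$ largest $W_j$. Let
$$J=S\cup\{j:|G_j|\ge t-2h/(1+t)\}.$$
By (3), $E|J|\le Ck$.

Write $W_j=w(u_j)$, where $w(u)=U^2/A$, $U=\mathbf e^\top u$ and $A=\|\mathbf Pu\|^2/r$. Then
$$\nabla w=\frac{2U\mathbf e}A-\frac{2U^2\mathbf Pu}{rA^2},$$
$$\partial_i^2w=\frac{2e_i^2}A-\frac{8Ue_i(\mathbf Pu)_i+2U^2P_{ii}}{rA^2}+\frac{8U^2(\mathbf Pu)_i^2}{r^2A^3}.$$

Resampling $\xi_{il}$ moves the $i$th entry of each $u_j$ by $\Gamma_{jl}\delta$, where $|\delta|\le C\lambda$. On $\Omega$ we have $1/2\le A\le2$ and $|U|\le C\lambda^{1/2}$ throughout this move.

Put $a_i=e_i^2+P_{ii}/r$, so that $\sum_ia_i^2\le4\omega^2$. Since $(\mathbf Pu)_i^2\le rAP_{ii}$, we have $|\partial_i^2w|\le C\lambda a_i$ along the move. The corresponding derivative of $f(U_j)$ is at most $C\lambda a_i/h$ in modulus, and it vanishes unless $j\in J$.

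The resampled $L_k$ is at least the sum of the resampled $W_j$ over the original set $S$. Taylor's formula therefore gives
$$(T-T^{(il)})_+\le C\lambda\Big|\sum_j\Gamma_{jl}D_{ji}\Big|+\frac{C\lambda^3a_i}h\sum_{j\in J}\Gamma_{jl}^2,$$
where $D_j=\mathbf 1_S(j)\nabla w(u_j)-f'(U_j)\mathbf e\in\mathbb R^n$. Now $\|\Gamma\|_{\rm op}^2\le\tau$, $\sum_j\Gamma_{jl}^2\le\tau$ and $\sum_l\Gamma_{jl}^2=1$. Hence
$$\sum_{i,l}(T-T^{(il)})_+^2\le C\lambda^2\sum_j\|D_j\|^2+C\omega^2\lambda^6h^{-2}|J|.$$

Let $\chi_j=\chi\{(1+t)(|U_j|-t)/h\}$. On $\Omega$ we have $\|\nabla w(u_j)-2U_j\mathbf e\|\le C\omega\lambda^3$, and so
$$\sum_j\|D_j\|^2\le Ck\omega^2\lambda^6+C\lambda\sum_j|\mathbf 1_S(j)-\chi_j|.$$

Let $M$ count the indices with $||G_j|-t|\le2h/(1+t)$. For all other indices, (11) gives $\chi_j=\mathbf 1(G_j^2>v)=\mathbf 1(W_j>v)$. The sets $S$ and $\{j:W_j>v\}$ are nested. Therefore
$$\sum_j|\mathbf 1_S(j)-\chi_j|\le|\mathcal N_{G^2}(v)-k|+2M.$$
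By Lemma 1(a) and (3), the right side has mean at most $C(\sqrt k+kh)\le Ckh$. The Efron–Stein inequality gives
$$\operatorname{var}T\le Ck(\omega^2\lambda^8+\lambda^3h+\omega^2\lambda^6h^{-2})\le Ck\Delta^2.$$

**Step 2: replacing $U$ by $G$.** Let $T'=\sum_j\{f(U_j)-f(G_j)\}$, which is a function of the independent pairs $(\eta_l,g_l)$.

Resample the $l$th pair, and let $\delta,\delta'$ be the two increments. Outside an event of probability $O(N^{-10})$, we have $|\delta|+|\delta'|\le C\lambda^{1/2}$ and $|\delta-\delta'|\le C\omega\lambda^2$. The change in $T'$ is
$$\delta\{\Gamma^\top f'(U)\}_l-\delta'\{\Gamma^\top f'(G)\}_l+\sum_j\Gamma_{jl}^2R_{jl},$$
where
$$R_{jl}=\int_0^1(1-u)\{\delta^2f''(U_j+u\Gamma_{jl}\delta)-\delta'^2f''(G_j+u\Gamma_{jl}\delta')\}\,du.$$

By (4) and Lemma 5, the squares of the linear part sum over $l$ to at most
$$C\lambda\|f'(U)-f'(G)\|^2+C\omega^2\lambda^4\|f'(G)\|^2\le C\omega^2\lambda^8h^{-2}|J|.$$

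The same bounds give $|R_{jl}|\le C\omega\lambda^5h^{-2}$. Moreover, $R_{jl}=0$ unless $|G_j|$ or $|G_j+\Gamma_{jl}\delta'|$ is at least $t-2h/(1+t)$. Both variables are standard normal, so this has probability at most $C\gamma$. Finally, $(\sum_j\Gamma_{jl}^2R_{jl})^2\le\tau\sum_j\Gamma_{jl}^2R_{jl}^2$. The Efron–Stein inequality gives
$$\operatorname{var}T'\le Ck\omega^2\lambda^{10}h^{-4}=Ck\Delta^2.$$

Since $L_k=T+T'+\sum_jf(G_j)$, part (i) follows from these two steps and (6). Here we use $\log2k\le Ck^{1/4}\le C\sqrt k\Delta$.

**Step 3: reduction of (ii) to one coordinate.** Apply (5) to the $W_j$ with $v=v_k$. By (11),
$$R_W\le\big(|\mathcal N_{G^2}(v)-k|+M'\big)\big(|G_{(k)}^2-v|+Ch^{5/2}\big),$$
where $M'$ counts the indices with $||G_j|-t|\le Ch^{5/2}/(1+t)$. By Lemma 1(a) and (3), the first factor has $L^2$ norm at most $C(\sqrt k+kh^{5/2})$. Lemma 2 then gives $ER_W\le C(\log2k+kh^5)$.

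As $h^5=\omega^2\lambda^7$, it remains to prove, for each $j$, that
$$|Ef_k(Z_j)-Ef_k(g)|\le C\gamma\omega^2\lambda^7.\tag{12}$$

**Step 4: Gaussian smoothing.** Drop the index $j$. Put $\epsilon=\omega\lambda^3$, let $\phi_\epsilon$ be the $N(0,\epsilon^2)$ density, and let $\tilde f=f_k*\phi_\epsilon$.

The distributional derivative $f_k''=2\cdot\mathbf 1(|x|>t)+2t(\delta_t+\delta_{-t})$ is a positive measure. Since $u\phi_u\le\epsilon\phi_\epsilon$ for $u\le\epsilon$,
$$0\le\tilde f-f_k=\int_0^\epsilon u\,(f_k''*\phi_u)\,du\le\epsilon^2\tilde f''.$$
Also $\phi_\epsilon(x+y)\le C'\phi_{2\epsilon}(x)$ for $|y|\le C\epsilon$. By (3) and $\epsilon t\le C$, it follows that
$$E\sup_{|y|\le C\epsilon}\tilde f''(g+y)\le C\gamma\lambda,\qquad E\sup_{|y|\le C\epsilon}|\tilde f'(g+y)|\le C\gamma\lambda^{1/2}.$$

On $\Omega$, both $Z$ and $U$ are within $C\epsilon$ of $G$, and $Z-U=-\frac12U(A-1)+O(\epsilon^2\lambda^{-1/2})$. Taylor's formula yields
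$$Ef_k(Z)-Ef_k(g)=E\{\tilde f(U)-\tfrac12(A-1)U\tilde f'(U)\}-E\tilde f(g)+O(\gamma\lambda\epsilon^2).\tag{13}$$
The remainder has the order required in (12).

**Step 5: cancellation of the skewness terms.** Put $\theta=1+t$ and $z=\theta+\mathrm iy$. Laplace inversion of $2t(x-t)_++(x-t)_+^2$ gives
$$\tilde f(x)=\int_{\mathbb R}(e^{zx}+e^{-zx})\mathcal L(z)\,dy,\qquad\mathcal L(z)=\frac1\pi\Big(\frac t{z^2}+\frac1{z^3}\Big)e^{-tz+\epsilon^2z^2/2}.$$
So the main term of (13) equals
$$\int_{\mathbb R}\{\Psi(z)+\Psi(-z)-2e^{z^2/2}\}\mathcal L(z)\,dy,\qquad\Psi(z)=E\big[e^{zU}\{1-\tfrac12zU(A-1)\}\big].\tag{14}$$

Let $\Lambda_i$ be the cumulant generating function of $u_{ij}$. Because $|\xi_{il}|\le C\lambda$, it is analytic on $|z|\le c/\lambda$ and satisfies $|\Lambda_i(z)|\le C|z|^2$ there. Cauchy's estimates give $|\Lambda_i'''|\le C\lambda$ and $|\Lambda_i''''|\le C\lambda^2$ on a smaller disc.

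Put $\beta=\omega\lambda$ and $\Lambda(z)=\sum_i\Lambda_i(e_iz)$. For $|z|\le c/\beta$, independence gives $E\{e^{zU}(A-1)\}=e^{\Lambda(z)}a(z)$, where
$$a(z)=\frac1r\sum_iP_{ii}\{\Lambda_i''(e_iz)-1\}+\frac1r\sum_{i,i'}P_{ii'}\Lambda_i'(e_iz)\Lambda_{i'}'(e_{i'}z).$$
The second term is $O(|z|^2/r)$, and $r^{-1}\sum_iP_{ii}|e_i|\le r^{-1/2}$. Hence there are numbers $\kappa,\kappa'=O(\beta)$ such that
$$\Lambda(z)=z^2/2+\kappa z^3+O(\beta^2|z|^4),\qquad a(z)=\kappa'z+O(\beta^2|z|^2).$$

After reducing $c$, these analytic expansions may be differentiated. Since $\Psi=e^\Lambda\{1-\frac z2(a'+a\Lambda')\}$, we obtain, for $1\le|z|\le c/\beta$,
$$\Psi(z)=e^{z^2/2}\big\{1+\kappa z^3-\tfrac12\kappa'(z+z^3)+O(\beta^2|z|^6e^{C\beta|z|^3})\big\}.$$
The odd terms cancel in (14).

For small $c$, we have $C\beta|z|^3\le1+y^2/4$ on this part of the contour. By (3), $|e^{z^2/2}\mathcal L(z)|\le C\gamma\theta^2|z|^{-2}e^{-y^2/2}$. This part of (14) is thus at most $C\gamma\beta^2\theta^6\le C\gamma\omega^2\lambda^5$.

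On the rest of the contour, $|y|\ge c/(2\beta)$. There $|\Psi(\pm z)|\le|z|N^C$, because $Ee^{\pm\theta U}\le e^{C\theta^2}$ and $|U(A-1)|\le N^C$. Since $\epsilon/\beta=\lambda^2$, this part is at most $CN^Ce^{-c\lambda^4}=O(N^{-1})$. This proves (12), and hence (ii). ∎

### 4.4 Proof of Theorem 3

Put $\delta_k=\lambda_k^2/r$, which tends to zero uniformly in $k$. The log density of $W$ has derivative at most $-(r-3)/(2r)\le-1/4$, so its hazard rate is at least $1/4$. By the matrix version of Lemma 1(a), Lemma 2 applies to the $W_j$.

By (7), $\Pr(W>v_k)=\gamma\{1+O(\delta_k)\}$. The hazard bound then gives $|\tilde v_k-v_k|\le C\delta_k$. Lemma 1(a), together with (8) at $v_k\wedge\tilde v_k$, yields
$$\operatorname{var}\sum_j\{(W_j-\tilde v_k)_+-(G_j^2-v_k)_+\}\le Ck\delta_k.$$
The first assertion follows from this bound and Lemma 2.

The convex function $v\mapsto kv+mE(W-v)_+$ attains its minimum $\tilde\mu_k$ at $\tilde v_k$. Its derivative at $v_k$ is $O(k\delta_k)$, so its value there is $\tilde\mu_k+O(k\delta_k^2)$. By (7), the same value equals
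$$\mu_k-\frac m{4r}E\{f_k(g)(g^4-6g^2+3)\}+O(k\delta_k^2).$$
Integration by parts shows that the expectation is $4\int_t^\infty x(x^3-3x)\phi(x)\,dx=4t^3\phi(t)$. ∎

### 4.5 Proof of Theorem 4

Let $k\to\infty$. Under (A3), Theorem 2(i) and (6) give
$$L_k-c_k=S_k-ES_k+o_p(\sqrt k).$$
Under (A3′), $c_k$ is nonrandom by the proof of Lemma 6. Theorem 3 then gives $c_k-\tilde\mu_k=o(\sqrt k)$ and the same expansion. In each case (10) holds with the same $G$. The joint limit follows from Lemma 4.

Part (i) follows from Theorem 2(ii) and (6). For part (ii), suppose $\limsup k/m<1$. Then $t_k$ is bounded away from zero, and (3) gives $mt_k^3\phi(t_k)\asymp k\lambda_k^2$. By Theorem 3,
$$\frac{\mu_k-\tilde\mu_k}{s_k}\asymp\frac{\sqrt k\,\lambda_k^2}r.$$
The centering can be changed exactly when this ratio tends to zero. ∎

### 4.6 Proof of Theorem 5

By (1), with probability tending to one we have $\omega\lambda^{162}\le1$. In case (b) we also have $m\omega^4\lambda^{78}\le1$. Since $E\sum_i(1-P_{ii})\hat\varepsilon_i^2\le q\sigma^2$, we may further assume $\sum_iP_{ii}e_i^2\ge1/2$. Note that $K\asymp\log m\le\lambda$.

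Let $F_k$ be the continuous distribution function of $Y_k^G=(L_k^G-EL_k^G)/\sqrt k$.

**Step 1: anti-concentration.** We show that
$$\sup_{k,x}\{F_k(x+K^{-18})-F_k(x)\}\le CK^{-11}.\tag{15}$$

Put $k'=\min(kK^{11},m)$ and $V_j=G_j\min\{1,(G_j^2-v_{k'}+1)_+\}$. Always $V^\top\nabla L_k^G\ge0$. By Chebyshev's inequality, outside an event of probability $O(K^{-11})$ we have $G_{(k)}^2\ge v_{k'}$ and $\|G\|^2\ge m/2$. In that case $V^\top\nabla L_k^G=2L_k^G\ge k$.

Let $\mathcal D=G^\top\Sigma^{-1}V-\sum_j\partial_jV_j$. For bounded Lipschitz $H$, Gaussian integration by parts gives
$$E\{H'(L_k^G)V^\top\nabla L_k^G\}=E\{H(L_k^G)\mathcal D\},$$
$$E\mathcal D^2=EV^\top\Sigma^{-1}V+\sum_jE(\partial_jV_j)^2\le Ck'K^2.$$
Take $H'$ to be the indicator of an interval of length $\sqrt kK^{-18}$, with $0\le H\le\sqrt kK^{-18}$. Then $|E\{H(L_k^G)\mathcal D\}|\le CkK^{-23/2}$, which proves (15).

**Step 2: the bootstrap $p$-values.** We use the two-copy argument of Hoeffding (1952). A bootstrap replicate replaces $\mathbf e$ with $\mathbf e^*=\mathbf P\mathbf e^\circ/\|\mathbf P\mathbf e^\circ\|$, where $\mathbf e^\circ$ is $\mathbf e$ with random signs.

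The variable $\|\mathbf P\mathbf e^\circ\|^2$ has mean at least $1/2$ and variance at most $2\omega^2$. So by the Chebyshev and Hoeffding inequalities, two independent replicates satisfy
$$\max(\|\mathbf e^*\|_\infty,\|\mathbf e^{**}\|_\infty,|\mathbf e^{*\top}\mathbf e^{**}|)\le\omega\lambda$$
with probability $1-O(\omega^2)$. These vectors are independent of the $\xi_{il}$. We may therefore apply Theorem 2 and Lemma 5 to them, with $\omega\lambda$ in place of $\omega$.

In case (a), put $c_k^0=c_k$, which is the same for every direction. In case (b), put $c_k^0=EL_k^G$. For each of the three directions $\mathbf e,\mathbf e^*,\mathbf e^{**}$, the variable $(L_k-c_k^0)/\sqrt k$ is then within $CK^{-30}$ in $L^1$ of a copy of $Y_k^G$. The two bootstrap copies can be taken independent.

Let $\hat F_k(x)=\Pr\{(L_k^*-c_k^0)/\sqrt k<x\mid\text{data}\}$. Markov's inequality and (15) give
$$E\hat F_k(x)=F_k(x)+O(K^{-11}),\qquad E\hat F_k(x)^2=F_k(x)^2+O(K^{-11}).$$
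Apply Chebyshev's inequality at $K^3$ equally spaced quantiles of each $F_k$, $k\in\mathcal K$. By monotonicity, $\max_{k\in\mathcal K}\|\hat F_k-F_k\|_\infty\le2K^{-3}$ with probability $1-O(K^{-1})$.

Since $B\ge K^7$, Hoeffding's inequality bounds all Monte Carlo errors by $K^{-3}$ with probability tending to one. Let $G$ now be the vector coupled to $\mathbf e$, and put $\pi_k=1-F_k(Y_k^G)$. Then, with probability tending to one,
$$\max_{k\in\mathcal K}|p_k-\pi_k|\le CK^{-3}.$$

Each $\pi_k$ is uniform. So with probability tending to one, all of them lie in $[K^{-5/4},1-K^{-5/4}]$. Near this interval the derivative of $\cot(\pi x)$ is $O(K^{5/2})$. Thus errors of order $K^{-3}$ are negligible, and
$$T_C=\frac1{K+2}\sum_{k\in\mathcal K}\cot(\pi\pi_k)+o_p(1).$$

**Step 3: normal approximation along the grid.** Let $k_i=\lceil2^{-i}m\rceil$ and $I=\{i:\sqrt K\le i\le K-\sqrt K\}$. There are $O(\sqrt K)$ other terms in the sum. Their contribution to the average has absolute moment of order $3/4$ at most $CK^{1/2-3/4}\to0$, so we discard them.

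For $i\in I$ we have $k_i\ge2^{\sqrt K}$. Put $h=2^{-\sqrt K/4}$ and
$$\tilde L_i=\frac{L_{k_i}^G-\mu_{k_i}}{s_{k_i}},\qquad\tilde S_i=\frac1{s_{k_i}}\sum_j\{f_{k_i,h}(G_j)-Ef_{k_i,h}(g)\}.$$
By (6), $E|\tilde L_i-\tilde S_i|\le Ch$. By (4) and (6), the variables $Q_{ii'}$ of Lemma 3(b) for the pair $\tilde S_i,\tilde S_{i'}$ satisfy $E|Q_{ii'}-\Xi_{ii'}|\le CK^{3/2}h$, where $\Xi_{ii'}=\Xi(k_i,k_{i'})$.

Let $\mathcal Z\sim N(0,\Xi)$ be independent of $G$. Lemma 3(b) gives
$$\frac d{du}EH(\sqrt u\,\tilde S+\sqrt{1-u}\,\mathcal Z)=\frac12\sum_{i,i'}E\{\partial_{ii'}H\cdot(Q_{ii'}-\Xi_{ii'})\}.$$
Suppose the first two derivatives of $H$ are bounded by a fixed power of $K$. Then $EH(\tilde L)-EH(\mathcal Z)$ tends to zero faster than every power of $1/K$.

Smoothed indicators give $\pi_{k_i}=1-\Phi(\tilde L_i)+O(K^{-3})$. As in Step 2, we may thus replace $\cot(\pi\pi_{k_i})$ with $\vartheta(\tilde L_i)$, where $\vartheta(x)=\tan[\pi\{\Phi(x)-1/2\}]$.

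Next truncate $\vartheta$ smoothly at height $K^2$. With probability $1-O(1/K)$ this changes no term, for either $\tilde L$ or $\mathcal Z$. The first two derivatives of the truncated function are bounded by a power of $K$. Comparing characteristic functions, it remains to show that $|I|^{-1}\sum_{i\in I}\vartheta(\mathcal Z_i)$ has a standard Cauchy limit.

**Step 4: the Cauchy limit.** We use the usual truncation argument for stable limits (see Davis, 1983). By Lemma 1(c), $\Xi$ has bounded row sums. By (2), its off-diagonal entries are at most $2^{-1/2}(1+\frac12\log2)+o(1)<0.96$. So $\Xi$ satisfies (A2) with new constants.

Fix a small $\delta>0$. Let $\varphi$ be smooth and odd, with $0\le\varphi(y)/y\le1$. Choose it so that $\varphi(y)=y$ for $2\delta\le|y|\le1/\delta$, and $\varphi(y)=0$ unless $\delta\le|y|\le2/\delta$.

Put $y_i=\vartheta(\mathcal Z_i)/|I|$. The probability that some $|y_i|$ exceeds $1/\delta$ is $O(\delta)$. The sum of the terms $\{y_i-\varphi(y_i)\}\mathbf 1(|y_i|\le2\delta)$ has mean zero by symmetry, and variance $O(\delta)$ by Lemma 1(a). Both bounds also hold when the $\mathcal Z_i$ are independent.

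We have $\vartheta'=\pi\phi(1+\vartheta^2)$. By Mills' ratio, the derivative of $\varphi(\vartheta/|I|)$ is at most $C_\delta\sqrt{\log K}$ in modulus. It is supported on a symmetric set of Gaussian measure at most $C_\delta/K$. By Lemma 3(a), the characteristic function of $\sum_i\varphi(y_i)$ differs by $o(1)$ from its value under independence.

Under independence, $\sum_iy_i$ is exactly standard Cauchy. Letting $\delta\to0$ completes the proof. ∎
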